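# Prescribed doubly stochastic Krasnoselskii–Mann iterations with $m$ sequences have optimal asymptotic residual constant $2+m^{-2+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogwo, Iyiola and Shehu recently coupled the Krasnoselskii–Mann iteration to an auxiliary sequence through a doubly stochastic matrix. We study how fast this mechanism can be made in Hilbert space. Consider $m\ge2$ sequences with a common starting point $x_0$, mixed by prescribed, time-varying doubly stochastic matrices, with one relaxed evaluation of a nonexpansive mapping $T$ per step. Let $c_m$ be the infimum of the constants $c$ for which such a scheme guarantees the residual $(c+o(1))\|x_0-x^*\|/k$ at its $k$th evaluation point, uniformly in $T$, $x_0$ and the fixed point $x^*$. We prove that
$$\frac{1}{m^2(\log m)^5}\lesssim c_m-2\lesssim\frac{(\log m)^2}{m^2}.$$
Thus no finite number of sequences attains Halpern's constant $2$. The lower bound needs nonlinear examples: on affine mappings the excess over $2$ can be made $O(2^{-m})$.

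**Keywords.** Nonexpansive mappings, Krasnoselskii–Mann iteration, Halpern iteration, Doubly stochastic matrices, Lower bounds.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space, $T:H\to H$ is nonexpansive, and the set $F(T)$ of its fixed points is nonempty. We measure the quality of a point $y$ by its residual $\|y-Ty\|$.

The classical methods for making the residual small are the Krasnoselskii–Mann iteration [7, 9] and the Halpern iteration [5]. With a constant relaxation parameter in $(0,1)$, the first has residual $O(k^{-1/2})$ [1, 4]. For the second, Lieder [8] proved that
$$y_k=\frac{x_0+kTy_{k-1}}{k+1}\quad\text{satisfies}\quad (k+1)\|y_k-Ty_k\|\le2\|x_0-x^*\|,\qquad x^*\in F(T).\tag{1.1}$$
Park and Ryu [11] showed with affine mappings that no deterministic method has a smaller constant in high dimension. Other methods attain the constant $2$ at one prescribed step [14]. Those with fixed coefficients are characterized in [15]; see also [13]. Boţ and Nguyen [3] gave a weakly convergent method with residual $o(1/k)$ for each fixed $T$.

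Ogwo, Iyiola and Shehu [10] introduced two algorithms built on the step
$$\begin{cases}y_k=(1-\gamma_k)x_k+\gamma_ks_k,\\ x_{k+1}=(1-\alpha_k)y_k+\alpha_kTy_k,\\ s_{k+1}=(1-\gamma_k)s_k+\gamma_kx_k.\end{cases}\tag{1.2}$$
Their Algorithm 3.2 is the case $\gamma_k=\alpha_k$. Their Algorithm 3.5 is the case $\alpha_k=1$ with a Halpern anchor added. The mixing in (1.2) is doubly stochastic, so $\|x_k-x^*\|^2+\|s_k-x^*\|^2$ cannot increase. This is the basis of their weak convergence proof. They leave convergence rates for future work.

We ask how far (1.2) can be improved by choosing its parameters freely and adding further sequences, while keeping the mixing doubly stochastic. Iteration (1.1) draws the infinite total weight $\sum1/(k+1)$ from $x_0$, whereas $m$ sequences started at $x_0$ hold only $m$ units of it. We determine the cost of this finite supply up to logarithms. For prescribed weights, a common starting point and one evaluation per step, the best asymptotic constant $c_m$ for the residual at the evaluation points (Definition 2.1) satisfies
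$$2+\frac{c}{m^2(\log m)^5}\le c_m\le2+\frac{C(\log m)^2}{m^2},\qquad m\ge2,\tag{1.3}$$
with absolute constants $c,C>0$. To our knowledge, no lower bound above $2$ was known for these schemes.

The usual routes to a lower bound cannot give (1.3). On affine mappings, $m$ sequences achieve $2+O(2^{-m})$. If the last step is known in advance, two sequences achieve exactly $2$. Our proof therefore uses piecewise linear mappings and compares many horizons.

Section 2 defines the schemes and represents them by a random walk. Section 3 contains the lower bound, the algorithm that nearly attains it, and the two comparisons just mentioned. Section 4 states what remains open.

## 2. PRELIMINARIES

All constants in $O(\cdot)$ and $\lesssim$ are absolute. We regard $\mathbb C$ as a real Hilbert space and write $\mathrm i$ for the imaginary unit.

**Definition 2.1.** A *doubly stochastic scheme with $m$ sequences* consists of doubly stochastic $m\times m$ matrices $W_k$ and numbers $\alpha_k\in[0,1]$, $k\ge0$, all independent of $T$ and $x_0$. Starting from $X_0=(x_0,\dots,x_0)\in H^m$, it computes
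$$y_k=(W_kX_k)^1,\qquad g_k=y_k-Ty_k,\qquad X_{k+1}=W_kX_k-\alpha_k(g_k,0,\dots,0),$$
where the superscript denotes a component. Let $r_k$ be the supremum of $\|g_k\|$ over all $H$, $T$, $x_0$ and $x^*\in F(T)$ with $\|x_0-x^*\|\le1$. We define $c_m$ as the infimum of $\limsup_k(k+1)r_k$ over all such schemes.

Iteration (1.2) with $s_0=x_0$ is the case $m=2$. Adding an unused sequence shows that $c_{m+1}\le c_m$. By convexity, all stored vectors stay within distance $\|x_0-x^*\|$ of $x^*$, and $\sum_i\|X_k^i-x^*\|^2$ is nonincreasing.

Expanding the recursion gives a convex combination
$$y_k=\pi_kx_0+\sum_{j<k}\pi_{kj}Ty_j.\tag{2.1}$$
In particular, $y_k$ is a nonexpansive function of $x_0$.

In the spirit of [1, 4], we read (2.1) as a random walk that jumps from $k$ to $j<k$ with probability $\pi_{kj}$ and stops with probability $\pi_k$. Write $\mathbb P_k,\mathbb E_k$ for the walk started at $k$. Let $V$ be the set of indices it visits after the start, and put
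$$M=|V|,\qquad h_{kj}=\mathbb P_k(j\in V),\qquad p_k(\lambda)=\mathbb E_k\lambda^M .$$
If $T$ is multiplication by $\lambda$, then $y_k=p_k(\lambda)x_0$. The Markov property gives $h_{kj}h_{ji}\le h_{ki}$ for $i<j<k$.

**Lemma 2.2.** *We have $y_k=x_0-\sum_{j<k}h_{kj}g_j$ and $h_{kj}\le\alpha_j$. For $0<\kappa<1$,*
$$\sum_{j\ge0}\alpha_j\,\kappa\,p_j(1-\kappa)\le m.\tag{2.2}$$

*Proof.* The formula for $y_k$ follows from (2.1) by conditioning on the first jump. It remains valid with the $g_j$ treated as free variables. Comparison with Definition 2.1 gives $h_{kj}=\alpha_j(W_k\cdots W_{j+1})_{11}\le\alpha_j$.

Now take $H=\mathbb R$, $Tx=(1-\kappa)x$ and $x_0=1$. The sum of the stored numbers starts at $m$, stays nonnegative, and decreases by $\alpha_j\kappa p_j(1-\kappa)$ at step $j$. $\square$

Whenever $k$ is given, we write $K=k+1$ and
$$f_k(\lambda)=K(1-\lambda)\,\mathbb E_k\lambda^M,\qquad f_k^*(\lambda)=K(1-\lambda)\,\mathbb E_k\lambda^{k-M}.$$
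For (1.1), both equal $1-\lambda^K$. The next identities use the nodes of M. Riesz's interpolation formula, which also underlie the example in [11].

**Lemma 2.3.** *Let $\zeta$ range over the solutions of $\zeta^K=-1$, and put $\nu_\zeta=4/(K|1-\zeta|)^2$. Then*
$$\sum_\zeta\nu_\zeta=1,\qquad\sum_\zeta\nu_\zeta f_k(\zeta)=2,\qquad\sum_\zeta\nu_\zeta|f_k(\zeta)|^2=4K\sum_{i=0}^k\mathbb P_k(M=i)^2.\tag{2.3}$$
*For real $c$ and $0<\lambda<1$,*
$$c(1-\lambda^K)-f_k(\lambda)-f_k^*(\lambda)=\frac{1+\lambda^K}{K}\sum_\zeta\frac{1-\lambda^2}{|\zeta-\lambda|^2}\bigl(c-\operatorname{Re}f_k(\zeta)\bigr).\tag{2.4}$$

*Proof.* The average $K^{-1}\sum_\zeta\zeta^s$ equals $(-1)^{s/K}$ if $K$ divides $s$, and is zero otherwise. Together with $2/(1-\zeta)=\sum_{j=0}^k\zeta^j$, this gives (2.3). Expanding $(1-\lambda^2)/|\zeta-\lambda|^2=\sum_{s\in\mathbb Z}\lambda^{|s|}\zeta^s$ gives
$$\frac{1+\lambda^K}{K}\sum_\zeta\frac{1-\lambda^2}{|\zeta-\lambda|^2}\,\zeta^i=\lambda^i-\lambda^{K-i},\qquad0\le i\le K.$$
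Apply this to $c-f_k(\zeta)=c-K\,\mathbb E_k[\zeta^M-\zeta^{M+1}]$ and take real parts. $\square$

## 3. LOWER BOUND AND PROPOSED METHOD

**Lower bound.** We show that a scheme with a constant close to $2$ must have many sequences.

**Assumption 3.1.** A doubly stochastic scheme with $m$ sequences is given, and:

- (i) $0<\delta\le\delta_0$, where $\delta_0$ is a sufficiently small absolute constant.
- (ii) For some integer $k_0\ge1$, we have $(k+1)r_k\le2(1+\delta^2)$ for all $k\ge k_0$.

Under this assumption we put
$$L=\log(1/\delta),\qquad\eta=\delta L^{3/2},\qquad t_0=\delta^2/k_0,\qquad\kappa=\delta t_0,\qquad n(N)=\lceil\delta(N+1)\rceil.$$
Multiplication by $\lambda$ on $\mathbb C$ shows that
$$|f_k(\lambda)|\le2(1+\delta^2),\qquad|\lambda|\le1,\ k\ge k_0.\tag{3.1}$$
By (2.3), it follows that $\sum_i(\mathbb P_k(M=i)-1/K)^2\le4\delta^2/K$. Hence every real function $\chi$ satisfies
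$$\Bigl|\mathbb E_k\chi(M)-\frac1K\sum_{i=0}^k\chi(i)\Bigr|\le2\delta\Bigl(\frac1K\sum_{i=0}^k\chi(i)^2\Bigr)^{1/2},\qquad k\ge k_0.\tag{3.2}$$
Consequently, for $0<1-\lambda\le t_0$,
$$\max\bigl\{|f_k(\lambda)-1+\lambda^K|,\ |f_k^*(\lambda)-1+\lambda^K|\bigr\}\le2\delta\sqrt{K(1-\lambda)}.\tag{3.3}$$
This also holds for $k<k_0$. In that case $f_k(\lambda)$, $f_k^*(\lambda)$ and $1-\lambda^K$ all lie in $[0,K(1-\lambda)]$, and $K(1-\lambda)\le\delta^2$.

The first lemma uses the positivity of the weights to improve one side of (3.3).

**Lemma 3.2.** *Under Assumption 3.1, if $0<1-\lambda\le t_0$ and $K(1-\lambda)\le1/\delta$, then $f_k(\lambda)\ge1-\lambda^K-O(\eta)$.*

*Proof.* Fix $\lambda$. For real $J\ge1$, put $\Gamma(J)=\max\{1,\max_{k+1\le J}f_k^*(\lambda)\}$. At $J_0=2L/(1-\lambda)$, (3.3) gives $\Gamma(J_0)\le1+O(\delta\sqrt L)$.

Let $J\ge J_0$, $\mu=1-2L/J\ge\lambda$ and $\rho=5\delta\sqrt L$. By (3.3), $|f_k^*(\mu)-1|\le\rho$ for $J/2\le K\le2J$. We claim that on this range
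$$f_k^*(\lambda)\le\frac{\Gamma(J)}{1-\rho}\,f_k^*(\mu).\tag{3.4}$$
This is immediate for $K\le J$. For $K>J$ we use induction and the identity
$$\frac{f_k^*(x)}{K}=\pi_k(1-x)x^k+\sum_{j<k}\pi_{kj}\,x^{k-1-j}\frac{f_j^*(x)}{j+1}.$$
The terms with $j+1\ge J/2$ obey the required comparison by induction. Each remaining term is a nonnegative combination of functions $(1-x)x^s$ with $s+1>J/2$. These functions increase on $[0,\mu]$, because $1-\mu\ge1/(s+1)$. This proves (3.4).

Therefore $\Gamma(2J)\le\Gamma(J)(1+\rho)/(1-\rho)$. After $O(L)$ doublings we obtain
$$f_k^*(\lambda)\le1+O(\eta)\qquad\text{whenever }K(1-\lambda)\le1/\delta.\tag{3.5}$$

If $K(1-\lambda)\le L$, the lemma follows from (3.3). Otherwise $k\ge k_0$ and $\lambda^K\le\delta$. Since $|\zeta-\lambda|^2\ge\lambda|\zeta-1|^2$ and $\lambda\ge1/2$,
$$\frac{1-\lambda^2}{|\zeta-\lambda|^2}\le(1-\lambda)K^2\nu_\zeta.$$
Take $c=2(1+\delta^2)$ in (2.4). The numbers $c-\operatorname{Re}f_k(\zeta)$ are nonnegative by (3.1), and their $\nu$-average is $2\delta^2$ by (2.3). Hence
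$$f_k(\lambda)\ge2(1-\lambda^K)-f_k^*(\lambda)-4\delta^2K(1-\lambda)\ge1-O(\eta).\qquad\square$$

Next we show that the walk rarely visits early indices.

**Lemma 3.3.** *Under Assumption 3.1, if $N+1\ge1/\kappa$ and $n=n(N)$, then*
$$\sum_{j<n}h_{Nj}\lesssim\eta\,\delta\,(N+1).$$

*Proof.* Put $\lambda_1=1-1/n$, $\lambda_2=1-1/(2n)$ and $\psi_s(j)=(1-\lambda_s^{j+1})/(j+1)$ for $s=1,2$. Note that $1/n\le t_0$ and $\delta(N+1)\le n\le2\delta(N+1)$.

Lemma 2.2, applied to multiplication by $\lambda_1$, gives
$$\sum_{j<N}h_{Nj}\frac{f_j(\lambda_1)}{j+1}=1-p_N(\lambda_1)\le1.$$
For $j+1\ge n$, Lemma 3.2 gives $f_j(\lambda_1)/(j+1)\ge(1-O(\eta))\psi_1(j)$. For $j+1<n$ we use (3.3), whose errors sum to at most $\sum_{j<n}2\delta/\sqrt{n(j+1)}\le4\delta$. Thus
$$\sum_{j<N}h_{Nj}\psi_1(j)\le1+O(\eta).\tag{3.6}$$

The function $\psi_2$ decreases, and the $i$th index visited from $N$ is at most $N-i$. Therefore
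$$\sum_{j<N}h_{Nj}\psi_2(j)\ge\mathbb E_N\chi(M),\qquad\chi(s)=\sum_{i=1}^s\psi_2(N-i).$$
The mean of $\chi$ on $\{0,\dots,N\}$ is $1-\frac1{N+1}\sum_{j=0}^N\lambda_2^j\ge1-4\delta$. Its mean square is $O(1)$, since $0\le\chi(s)\le1+\log\frac{N+1}{N+1-s}$. By (3.2),
$$\sum_{j<N}h_{Nj}\psi_2(j)\ge1-O(\delta).$$
Finally, $\psi_1(j)-\psi_2(j)\ge\lambda_1^j/(2n)$ for all $j$, and this is at least $1/(2en)$ for $j<n$. Subtracting the last display from (3.6) proves the lemma. $\square$

We now track how much of the starting point is still available. Put
$$\xi_n=(1-\kappa)^{|V\cap[0,n)|},\qquad A(N)=\mathbb E_N\xi_{n(N)}\in[0,1],\qquad\varphi_i=\kappa\,p_i(1-\kappa).$$
For $i<j$,
$$\mathbb E_j[\xi_i-\xi_{i+1}]=h_{ji}\varphi_i,\qquad\varphi_i\le\frac3{i+1}.\tag{3.7}$$
The identity is the Markov property. The bound follows from (3.1) if $i\ge k_0$, and from $\varphi_i\le\kappa$ otherwise. The next lemma contains the nonlinear example.

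**Lemma 3.4.** *Under Assumption 3.1, if $N+1\ge1/\kappa$, there is a probability vector $(\tau_j)_{j<N}$ with $\tau_j\le4/(N+1)$ such that*
$$A(N)\ge\sum_{j<N}\tau_jA(j)-O(\eta).$$

*Proof.* Put $n=n(N)$, $\theta=\pi/(N+1)$ and $b=\delta/10$.

*Step 1: the mapping.* Let $H=\mathbb C^{N+1}$, with coordinates indexed by the solutions of $\zeta^{N+1}=-1$ and squared norm $\sum\nu_\zeta|z_\zeta|^2$. Define
$$Uz=z+\mathrm i\kappa\max\{-\operatorname{Im}z,0\},\qquad z\in\mathbb C.$$
This is a convex combination of the identity and the projection onto the upper half-plane. Let $T$ act as $z\mapsto e^{\mathrm i\theta}Uz$ on the coordinate $\zeta=e^{\mathrm i\theta}$, and as multiplication by $\zeta$ on every other coordinate. Then $T$ is nonexpansive and $T0=0$.

Let $x_0$ equal $1-\mathrm ib$ on the distinguished coordinate and $1$ on the others. Write $z_k$ for the distinguished coordinate of $y_k$.

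If $b$ were zero, we would have $z_k=p_k(e^{\mathrm i\theta})$ for $k\le N$, because these numbers lie in the closed upper half-plane. Nonexpansive dependence on the starting point therefore gives $|z_k-p_k(e^{\mathrm i\theta})|\le b$.

For $n\le k\le N$, the mean of $\sin(\theta i)$ over $0\le i\le k$ is at least $K\theta/15$, as the terms $i\le K/2$ show. Its root mean square is at most $K\theta$. By (3.2),
$$\operatorname{Im}p_k(e^{\mathrm i\theta})\ge K\theta/30\ge b.$$
Hence $Uz_k=z_k$ for $n\le k\le N$.

*Step 2: the trajectory.* We claim that $\tilde z_k=\mathbb E_k[e^{\mathrm i\theta M}(1-\mathrm ib\xi_n)]$ satisfies
$$|z_k-\tilde z_k|\le4\theta\,\mathbb E_k|V\cap[0,n)|,\qquad n\le k\le N.\tag{3.8}$$
Conditioning on the first jump gives $\tilde z_k=\pi_k(1-\mathrm ib)+\sum_j\pi_{kj}\tilde z_j^+$, where
$$\tilde z_j^+=e^{\mathrm i\theta}\tilde z_j\quad(j\ge n),\qquad\tilde z_j^+=\mathbb E_j\bigl[e^{\mathrm i\theta(M+1)}\bigl(1-\mathrm ib(1-\kappa)^{M+1}\bigr)\bigr]\quad(j<n).$$
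The scheme applied to $U$ alone from $1-\mathrm ib$ has the trajectory $z_j^0=1-\mathrm ib\,p_j(1-\kappa)$. For $j<n$, both $\tilde z_j^+$ and $e^{\mathrm i\theta}Uz_j$ are within $2\theta\,\mathbb E_j(M+1)$ of $Uz_j^0$. For the first this follows from its formula. For the second it follows by induction from (2.1), since $U$ is nonexpansive and $|Uz_j|\le2$. A further induction using (2.1) and Step 1 gives (3.8).

By Lemma 3.3, it follows that $|z_N-\tilde z_N|\lesssim\eta\delta$.

*Step 3: the residual.* Let $\mathbf 1=(1,\dots,1)$, a unit vector of $H$. Assumption 3.1 gives
$$(N+1)\langle g_N,\mathbf 1\rangle\le2(1+\delta^2)\sqrt{1+b^2}\le2+3\delta^2.$$
On the other hand, (2.3) gives
$$(N+1)\langle g_N,\mathbf 1\rangle=2+\frac{4}{(N+1)|1-e^{\mathrm i\theta}|}\operatorname{Im}\bigl[e^{\mathrm i\theta/2}\bigl(z_N-p_N(e^{\mathrm i\theta})\bigr)\bigr].$$
The fraction exceeds $1$, so the imaginary part is at most $3\delta^2$. Replace $z_N$ by $\tilde z_N$ and divide by $b$. With $\chi(s)=\cos(\theta(s+\frac12))$, we obtain
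$$\mathbb E_N[\chi(M)\xi_n]\ge-O(\eta).\tag{3.9}$$

*Step 4: the averaging inequality.* The function $\chi$ decreases on $\{0,\dots,N\}$ and has mean zero there. Put $M_j=|V\cap(j,N)|$ and
$$\tau_j'=\mathbb E_N\bigl[\mathbf 1_{\{j\in V\}}\bigl(\chi(M_j)-\chi(M_j+1)\bigr)\bigr]\in[0,\theta h_{Nj}].$$
We have $\chi(M)=\chi(0)-\sum_{j\in V}(\chi(M_j)-\chi(M_j+1))$. Taking expectations and using (3.2) gives $\sum_j\tau_j'=1+O(\delta)$.

Now multiply the same identity by $\xi_n$ and take expectations. Use (3.9), discard the nonnegative terms with $j<n$, and apply the Markov property at each $j\ge n$. This gives
$$A(N)\ge\sum_{n\le j<N}\tau_j'\,\mathbb E_j\xi_n-O(\eta).$$
At most $i/\delta$ indices $j$ satisfy $n(j)\le i$. Hence (3.7) and Lemma 3.3 give
$$\sum_{n\le j<N}\tau_j'\bigl(A(j)-\mathbb E_j\xi_n\bigr)\le\theta\sum_{n\le j<N}\ \sum_{n(j)\le i<n}h_{Nj}h_{ji}\varphi_i\le\frac{3\theta}\delta\sum_{i<n}h_{Ni}\lesssim\eta.$$
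Also $\sum_{j<n}\tau_j'\le\theta n\lesssim\delta$. Normalizing $(\tau_j')$ completes the proof. $\square$

**Theorem 3.5.** *There is an absolute constant $c>0$ such that every doubly stochastic scheme with $m\ge2$ sequences satisfies*
$$\limsup_{k\to\infty}\,(k+1)r_k\ge2+\frac{c}{m^2(\log m)^5}.$$

*Proof.* Suppose Assumption 3.1 holds, and put $G(x)=\max_{N+1\le x}(1-A(N))$. If $N+1<1/\kappa$, then $1-A(N)\le\kappa\,n(N)\le2\delta$. Otherwise Lemma 3.4 applies, and at least half of the mass of $(\tau_j)$ lies on $j+1\le\frac78(N+1)$. Hence, for $x\ge1/\kappa$,
$$G(x)\le\tfrac12G(x)+\tfrac12G(7x/8)+O(\eta).$$
Iterating gives $G(x)\lesssim\eta(1+\log(\kappa x))$. So there is an absolute constant $c'>0$ such that
$$A(N)\ge\tfrac12\qquad\text{whenever }1\le\kappa(N+1)\le e^{c'/\eta}.\tag{3.10}$$

By (3.7) and Lemma 2.2,
$$A(N)=p_N(1-\kappa)+\sum_{n(N)\le i<N}h_{Ni}\varphi_i\le\frac3{\kappa(N+1)}+\sum_{n(N)\le i<N}\alpha_i\varphi_i.$$
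Divide by $N+1$ and sum over the range in (3.10). The first term on the right contributes $O(1)$. Each $\alpha_i\varphi_i$ occurs only for $i+2\le N+1\le i/\delta$, so its total weight is at most $L$. The conservation law (2.2) now gives $1/\eta\lesssim mL$, that is,
$$m\,\delta\,(\log(1/\delta))^{5/2}\gtrsim1.$$
This is false for $\delta=c''m^{-1}(\log m)^{-5/2}$ with a sufficiently small absolute $c''$. For that $\delta$, Assumption 3.1(ii) fails for every $k_0$. $\square$

**Upper bound.** The following method is a Halpern iteration whose anchor follows the mean of the stored vectors with a short delay. A sequence like $v_k$, moving by a fixed multiple of the residual, also appears in [3].

**Algorithm 3.6.** *Delayed-mean iteration*

**Initialization:** Fix $m\ge3$. Apply $x\mapsto x-(x-Tx)/m$ to $x_0$ a total of $2m^9$ times. Call the result $y_0=a_0=v_0$.

**Iteration:** For $k=1,2,\dots$, compute
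$$\begin{cases}v_k=v_{k-1}-(y_{k-1}-Ty_{k-1})/m,\\ a_k=(ka_{k-1}+mv_k)/(k+m),\\ y_k=(a_k+kTy_{k-1})/(k+1).\end{cases}\tag{3.11}$$

Up to a shift of the index, this is a doubly stochastic scheme with $\alpha_k=1$. The initialization uses the matrix with all entries $1/m$. Before step $k$ of (3.11), the first two stored vectors are $Ty_{k-1}$ and $a_{k-1}$, and the mean of all $m$ is $v_k$. Take
$$\text{row}_2=\frac{(1,k+1,1,\dots,1)}{k+m},\qquad\text{row}_1=\frac{\text{row}_2+k(1,0,\dots,0)}{k+1}.$$
Each column sum of these two rows is at most $1$. Dividing the remainder of each column equally among the other $m-2$ rows gives a doubly stochastic matrix that realizes (3.11).

Put $\varepsilon=1/m$. For a sequence $z$, let $(Dz)_k=k(z_k-z_{k-1})$, with $(Dz)_0=0$, and let $\bar z=(I+\varepsilon D)^{-1}z$. Explicitly,
$$\bar z_k=\frac{k\bar z_{k-1}+mz_k}{k+m}=\sum_{j=0}^k\omega_{kj}z_j,\qquad\omega_{kj}=\binom{j+m-1}{m-1}\Big/\binom{k+m}m.$$
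This average is a Hausdorff mean [6], and it commutes with $D$. Define
$$q_k=kg_{k-1}\quad(q_0=0),\qquad d=a-y,\qquad u=m^2(a-v),\qquad w=m(y-\bar y).$$
Then (3.11) gives
$$Dy=d-q,\qquad Dv=-\varepsilon q,\qquad Da=-\varepsilon u,\qquad Du=m(q-u).\tag{3.12}$$
Consequently
$$u=\bar q,\qquad Dd=q-d-\varepsilon u,\qquad w=\bar d-u,\qquad d-\bar d=-\varepsilon w-\varepsilon^2\bar u.\tag{3.13}$$

The next lemma extends the usual Halpern estimate, which compares consecutive iterates [8], to arbitrary lags and a moving anchor. Put $e_0=0$ and $e_k=\frac{k+1}k\|d_k\|^2$. For $0\le i<l$ and $s=l-i$, put
$$\Phi_{il}=(i+1)(l+1)\|y_l-y_i\|^2,$$
$$E_{il}=(s-1)\|a_l-a_i\|^2+2\langle a_l-a_i,\ (i+1)(y_l-y_i)-sd_l\rangle.$$

**Lemma 3.7.** *For $0\le j<k$ and $s=k-j$, the sequences of Algorithm 3.6 satisfy*
$$\frac{\Phi_{jk}}s\le\sum_{j<i\le k}e_i-\sum_{i<s}e_i+\frac1s\sum_{i=0}^jE_{i,i+s}.$$

*Proof.* Let $l=i+s$ with $i\ge1$. Substituting $y_l=a_l-d_l$ and $Ty_{l-1}=a_l-\frac{l+1}ld_l$, and likewise at $i$, we find
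$$\Phi_{il}-il\|Ty_{l-1}-Ty_{i-1}\|^2=s(e_l-e_i)+E_{il}.$$
The subtracted term is at most $\Phi_{i-1,l-1}$. Since $d_0=0$, we also have $\Phi_{0s}=se_s+E_{0s}$. Sum over $0\le i\le j$. $\square$

**Theorem 3.8.** *There are absolute constants $C$ and $m_0$ such that, for $m\ge m_0$, Algorithm 3.6 satisfies*
$$(k+1)\|y_k-Ty_k\|\le\Bigl(2+\frac{C(\log m)^2}{m^2}\Bigr)\|x_0-x^*\|\qquad(k\ge0,\ x^*\in F(T)).$$
*Moreover, $\{y_k\}$ converges weakly to a point of $F(T)$.*

*Proof. Step 1: normalization.* Take $x^*=0$ and put $R=\|x_0\|$. It suffices to treat an index $N$ with $\|q_N\|=\max_{k\le N}\|q_k\|>R$. Rescale so that $\|q_N\|=1$. Then all stored vectors lie in the unit ball. For $k\le N$ we have $\|q_k\|,\|u_k\|\le1$ and $\|d_k\|\le2$.

During the initialization the residual does not increase. Each step lowers $\|x\|^2$ by at least $\varepsilon(1-\varepsilon)\|x-Tx\|^2$, so $\|g_0\|\le m^{-4}$. After $k$ further evaluations, all stored vectors are within $km^{-4}$ of $y_0$. Therefore
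$$\|q_k\|+\|u_k\|+\|d_k\|\lesssim\min\{1,k^2m^{-4}\},\qquad\sum_{k=1}^N\frac{(\|q_k\|+\|u_k\|+\|d_k\|)^2}{k^2}\lesssim\varepsilon^2.\tag{3.14}$$

Write $[z,z']=\sum_{k=1}^N\langle z_k,z_k'\rangle/k$ and $[z]=[z,z]$. Put $Y=[d]$ and $Z=[d]+[u]$. Summation by parts reads
$$[Dz,z']+[z,Dz']=\langle z_N,z_N'\rangle-\langle z_0,z_0'\rangle+\sum_{k=1}^N\frac{\langle(Dz)_k,(Dz')_k\rangle}{k^2}.\tag{3.15}$$
If $z_0=0$, this gives $[z,\bar z]=[\bar z]+\varepsilon[D\bar z,\bar z]\ge[\bar z]$, and hence $[\bar z]\le[z]$. In particular, (3.13) yields
$$[w]\le2Z,\qquad Z\le3Y+2[w].\tag{3.16}$$

*Step 2: reduction to $[w]$.* Lemma 3.7 with $(j,k)=(N-1,N)$ gives
$$\tfrac{N+1}N\bigl(\|q_N\|^2-2\langle q_N,d_N\rangle\bigr)\le2\varepsilon[u,q].$$
Here $\frac{N+1}Nd_N=a_N-Ty_{N-1}$. Also $2\langle q_N,Ty_{N-1}\rangle\ge-\|q_N\|^2/N$, because $\|Ty_{N-1}\|\le\|y_{N-1}\|$. Thus $\|q_N\|^2-2\langle q_N,a_N\rangle\le2\varepsilon[u,q]$. Since $2\langle q_N,a_N\rangle\le\frac12+2\|a_N\|^2$, we get
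$$\tfrac14\le\|a_N\|^2+\varepsilon[u,q].\tag{3.17}$$

By (3.12) and (3.15), $\|v_N\|^2\le R^2-2\varepsilon[q,v]$. Since $\langle g_{k-1},y_{k-1}\rangle\ge0$, (3.14) gives
$$[q,y]\ge\sum_{k=1}^N\frac{\langle q_k,d_k-q_k\rangle}{k^2}\ge-O(\varepsilon^2).$$
Using $v=y+d-\varepsilon^2u$ and $a=v+\varepsilon^2u$, we obtain
$$\|a_N\|^2\le R^2-2\varepsilon[q,d]+2\varepsilon^3[u,q]+O(\varepsilon^2).$$
Next, $q=u+\varepsilon Du$. So (3.13)–(3.15) give
$$[u,q]=[u]+O(\varepsilon),\qquad[q,d]=[u,d]-\varepsilon[u,Dd]+O(\varepsilon)=[u,d]+O(\varepsilon(Z+1)).$$
Finally, $[u]-2[u,d]=[u-d]-Y$, and $u-d=-(1-\varepsilon)w+\varepsilon^2\bar u$. Substitution in (3.17) yields
$$\tfrac14\le R^2+\varepsilon([w]-Y)+O(\varepsilon^2(Z+1)).\tag{3.18}$$

*Step 3: estimate of $[w]$.* Put $Y_0=\sum_{1\le i\le N/(8m)}\|d_i\|^2/i$. We prove
$$[w]\le Y-\tfrac18Y_0+O\bigl(\varepsilon(Z+1)\log m\bigr).\tag{3.19}$$
By (3.14), the indices $k<m$ contribute $O(\varepsilon)$ to $[w]$.

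Summing the identity $\binom{j+m-1}{m-1}/(j+1)=\binom{j+m-1}{m-2}/(m-1)$ over $j\le k$ gives $\sum_j\omega_{kj}\frac{k-j}{j+1}\le\frac1{m-1}$. Since $w_k=m\sum_j\omega_{kj}(y_k-y_j)$, the Cauchy–Schwarz inequality gives
$$\frac{m-1}m\cdot\frac{\|w_k\|^2}k\le\frac m{k(k+1)}\sum_{j<k}\omega_{kj}\frac{\Phi_{jk}}{k-j}.$$
Insert Lemma 3.7 and sum over $m\le k\le N$. We treat the three parts of the lemma in turn.

(a) Fix $i\ge1$ and let $\Omega_k=\sum_{j<i}\omega_{kj}$. Then $\Omega_{i-1}=1$ and $\frac mk\Omega_k=\Omega_{k-1}-\Omega_k$ for $k\ge i$. So the coefficient of $e_i$ in the first part is at most $1/(i+1)$. This part contributes at most $Y$.

(b) Since $\omega_{kj}\le m/k$, we have $\sum_{j<k-i}\omega_{kj}\ge\frac12$ for $k\ge2m(i+1)$. For $1\le i\le N/(8m)$, the coefficient of $-e_i$ is therefore at least
$$\frac12\Bigl(\frac1{2(i+1)}-\frac m{N+1}\Bigr)\ge\frac1{8(i+1)}.$$
The second part contributes at most $-Y_0/8$.

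(c) The ratio $\omega_{k,j-1}/\omega_{kj}=j/(j+m-1)$ shows that $\omega_{k,k-s}\le\frac mke^{-ms/(4k)}$ for $k\ge m$. Hence the coefficient of $E_{il}$, where $s=l-i$, is at most
$$\frac1s\sum_{k\ge l}\frac{m^2}{k^3}e^{-ms/(4k)}\lesssim\frac1s\sum_{k\ge l}\frac{m^2}{(k+ms)^3}\lesssim\frac1{s(s+\varepsilon l)^2}.$$
Put $\sigma_k=\|u_k\|+\|d_k\|$ and $B_{il}=\sum_{i<k\le l}\sigma_k/k$. From $Da=-\varepsilon u$ and $D(y+\varepsilon u)=d-u$ we get
$$\|a_l-a_i\|\le\varepsilon B_{il},\qquad\|y_l-y_i\|\le B_{il}+\varepsilon(\sigma_i+\sigma_l).$$
Therefore
$$|E_{il}|\lesssim\frac{\varepsilon s(s+\varepsilon l)}l\Bigl(\frac{l^2B_{il}^2}{s^2}+\sigma_l^2+\frac{(i+1)^2}{l^2}\sigma_i^2\Bigr).$$
So the third part is bounded by a constant times
$$\varepsilon\sum_{0\le i<l\le N}\frac1{l(s+\varepsilon l)}\Bigl(\frac{l^2B_{il}^2}{s^2}+\sigma_l^2+\frac{(i+1)^2}{l^2}\sigma_i^2\Bigr).\tag{3.20}$$

We have $\sigma_0=0$ and $\sum_{1\le s\le2k}(s+\varepsilon k)^{-1}\lesssim\log m$. Hence the last two terms of the sum give each $\sigma_k^2/k$ a weight $O(\log m)$. For the last term, split the sum over $l$ at $l=2i$.

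For the first term, Cauchy–Schwarz gives
$$B_{il}^2\le\frac{2s}{\sqrt{l(i+1)}}\sum_{i<k\le l}\frac{\sigma_k^2}k.$$
The resulting weight of $\sigma_k^2/k$ is at most
$$2\sum_{i<k\le l}\frac{\sqrt{l/(i+1)}}{s(s+\varepsilon l)}.$$
Pairs with $l\le2(i+1)$ have $s\le2k$, and there are at most $s$ of them for each $s$. They contribute $O(\log m)$. The other pairs have $s\ge l/2$. They contribute at most a constant times $\sum_{i<k\le l}(i+1)^{-1/2}l^{-3/2}=O(1)$.

Thus (3.20) is $O(\varepsilon Z\log m)$. Multiplying by $m/(m-1)$ proves (3.19).

*Step 4: the rate.* For large $m$, (3.16) and (3.19) give $Z\lesssim Y+1$. Also $Y\le Y_0+O(\log m)$, since $\|d_k\|\le2$. Now (3.18) and (3.19) give
$$\tfrac14\le R^2-\varepsilon Y_0\bigl(\tfrac18-O(\varepsilon\log m)\bigr)+O(\varepsilon^2\log^2m)\le R^2+O(\varepsilon^2\log^2m).$$
Hence $\|q_N\|=1\le(2+O(\varepsilon^2\log^2m))R$, as required.

*Step 5: weak convergence.* The sequences $q$, $u$ and $d$ are now known to be bounded. The convex combination defining $y_k$ lowers $\sum_i\|X^i-x^*\|^2$ by at least
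$$\frac k{(k+1)^2}\|a_k-Ty_{k-1}\|^2=\frac{\|d_k\|^2}k.$$
Thus $\sum\|d_k\|^2/k<\infty$. Since $\|d_k-d_{k-1}\|$ is bounded by a constant times $1/k$, it follows that $d_k\to0$.

By (3.13), $u-\varepsilon\bar u=\bar d+m(d-\bar d)\to0$. As $\limsup\|\bar u_k\|\le\limsup\|u_k\|$, we get $u_k\to0$. Hence $y_k-v_k\to0$.

For two fixed points $x^*$ and $x^{**}$, the sums $\sum_i\|X^i-x^*\|^2$ and $\sum_i\|X^i-x^{**}\|^2$ converge. Subtracting them shows that $\langle v_k,x^*-x^{**}\rangle$ converges. Every weak cluster point of $\{y_k\}$ is a fixed point by demiclosedness [2, Corollary 4.28]. So any two of them coincide. $\square$

**Corollary 3.9.** *The bounds (1.3) hold for every $m\ge2$.*

*Proof.* The initialization of Algorithm 3.6 does not affect $\limsup(k+1)r_k$. By Theorems 3.5 and 3.8 and the monotonicity of $c_m$, it remains to check that $c_2<\infty$.

We use a recursion of the kind in [12]. Take $s_0=x_0$, $\alpha_k=1$ and $\gamma_k=2/(k+2)$ in (1.2). Then
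$$(k+2)(k+3)(y_{k+1}-y_k)=(k+1)(k+2)(x_{k+1}-x_k)+6(x_k-s_k).$$
Since $\|x_{k+1}-x_k\|\le\|y_k-y_{k-1}\|$ for $k\ge1$, summation gives $\|y_{k+1}-y_k\|\lesssim\|x_0-x^*\|/(k+1)$. The same bound follows for $g_k=y_k-y_{k+1}+\gamma_{k+1}(s_{k+1}-x_{k+1})$. $\square$

**Affine mappings and known horizons.** The next result shows that, for large $m$, Theorem 3.5 cannot be proved with affine examples.

**Proposition 3.10.** *For every $m\ge2$ there is a doubly stochastic scheme with $m$ sequences such that, for all affine nonexpansive $T$, all $x^*\in F(T)$ and all $k\ge0$,*
$$(k+1)\|y_k-Ty_k\|\le2\prod_{i\ge2}(1-i^{-m})^{-1}\,\|x_0-x^*\|=\bigl(2+O(2^{-m})\bigr)\|x_0-x^*\|.$$

*Proof.* Let $Q(X^1,\dots,X^m)=(X^m,X^1,\dots,X^{m-1})$. Take $\alpha_k=1$, $W_0=I$ and $W_k=k((k+1)I-Q)^{-1}$ for $k\ge1$. The Neumann series shows that $W_k$ is doubly stochastic. With $q_k=kg_{k-1}$, the components $z_k^i$ of $W_kX_k$ satisfy
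$$(I+D)z^1=z^m-q,\qquad(I+D)z^i=z^{i-1}\quad(2\le i\le m).$$
After translating $x^*$ to $0$, all these vectors are polynomials in $T$ applied to $x_0$. We identify them with the polynomials, written in a variable $\lambda$.

For a real sequence $(t_j)$, put $H_k[t_j]=\sum_jt_j\binom kj(\lambda-1)^j$. Let $b_0=0$ and $b_j=\prod_{i=2}^j(1-i^{-m})^{-1}$ for $1\le j\le\infty$. Then $b_{j+1}-b_j=b_{j+1}(j+1)^{-m}$. Since $D\binom kj=j\binom kj$, substitution in the recursion verifies
$$z_k^i=H_k\bigl[b_{j+1}(j+1)^{-i}\bigr],\qquad q_k=-H_k[b_j]=H_k[b_\infty-b_j]-b_\infty\lambda^k.$$

The coefficient of $\lambda^i$ in $H_k[t_j]$ is $\binom ki\sum_s(-1)^s\binom{k-i}st_{i+s}$. All these coefficients are nonnegative exactly when $(t_j)$ is completely monotone. The polynomials $z_k^m=H_k[b_{j+1}-b_j]$ have nonnegative coefficients, because the scheme forms convex combinations. So $(b_{j+1}-b_j)$ is completely monotone, and so is its sequence of tail sums $(b_\infty-b_j)$.

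Therefore $H_k[b_\infty-b_j]$ has nonnegative coefficients with sum $b_\infty$. The absolute values of the coefficients of $q_k$ sum to at most $2b_\infty$. $\square$

**Remark 3.11.** Fix $N\ge2$. In (1.2), take $s_0=x_0$, $\alpha_k=1$ and $\gamma_k=1/(N+1-k)$ for $k<N$. Then $\gamma_{k+1}(s_{k+1}-x_k)=y_k-x_k$, and hence
$$y_{k+1}=y_k+\frac{N-k-1}{N-k}(Ty_k-Ty_{k-1}),\qquad0\le k\le N-2,\quad Ty_{-1}:=x_0.$$
This is the dual Halpern method of Yoon, Kim, Suh and Ryu [14], who proved that $N\|y_{N-1}-Ty_{N-1}\|\le2\|x_0-x^*\|$. The loss in Theorem 3.5 therefore arises only when one scheme must serve many horizons.

## 4. CONCLUSION

With prescribed weights and a common starting point, the doubly stochastic coupling of [10] can reach the optimal order $1/k$ at its evaluation points. It cannot reach the optimal asymptotic constant. With $m$ sequences the least excess over $2$ is $m^{-2+o(1)}$, and for large $m$ a weakly convergent scheme attains this order.

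We have not determined the logarithmic factor in (1.3) or the value of $c_2$. Our lower bound also does not cover weights chosen adaptively, or outputs other than the evaluation points.
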